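\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assertion}{Assertion}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\Orth}{\mathrm{O}(3)}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\title{\textbf{On the price of symmetry in the astronaut problem}}
\author{Claude}
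\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the astronaut problem, posed by Alpern in 1976, two players land at random on the unit sphere. They walk at speed at most $1$, share no coordinates, and meet once they are within distance $r$. We study the limit $r\to0$. If one player stands still while the other searches, then the best expected waiting time is $(\pi+o(1))/r$. This \emph{wait-for-mommy} solution needs roles to be assigned in advance. On the complete graph its analogue is optimal, and players who must use the same strategy are slower by a constant factor.

We show that on the sphere, players using the same strategy can be \emph{faster} than wait-for-mommy. They can meet in expected time less than $2.782/r$ for small $r$, whereas every pair of strategies needs $(\pi^2/4-o(1))/r$, with $\pi^2/4\approx2.467$. This determines both the symmetric and the asymmetric value up to a factor of $1.128$. The result holds whether or not the players agree on left and right. If they do, the strategy is deterministic.

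For players who agree on left and right, we also find the least time within which a common strategy, randomised or not, can guarantee a meeting: it is $(2\pi+o(1))/r$. Here symmetry provably has a price, since two different strategies can guarantee $(2\pi-\eps)/r$ for small $r$, where $\eps>0$ is an absolute constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

Rendezvous search asks how two players who have lost each other should move in order to meet soon. The subject goes back to two questions raised by Alpern in 1976 (see~\cite{Alpern02}). In the \emph{telephone problem}, the players hop between the $n$ vertices of a complete graph, for which they have no common labelling. In the \emph{astronaut problem}, they walk on a featureless spherical planet that is much larger than the distance at which they can see each other. Each question has a \emph{symmetric} version, in which both players draw their moves independently from one strategy, and an \emph{asymmetric} version, in which they may be given different instructions~\cite{Alpern95}.

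The telephone problem is by now rather well understood. Anderson and Weber~\cite{AndersonW90} showed that the asymmetric optimum, $\frac{n+1}{2}$, is attained by \emph{wait-for-mommy}, where one player waits and the other tours the graph. They also gave a symmetric strategy with expected waiting time about $0.829n$. That symmetry costs a constant factor was proved by Dani, Hayes, Moore and Russell~\cite{DaniHMR16}, with an asymptotic lower bound of $0.638n$, and for every $n\geq2$ by Bonamy, Pilipczuk and Sereni~\cite{BonamyPS20}. Dani et al.\ also showed that symmetric players need $(4-o(1))n$ rounds to meet with probability $1-o(1)$, four times as many as wait-for-mommy. Very recently, Du~\cite{Du26} and Cembrano, Fischer and Klimm~\cite{CembranoFK26} improved on the Anderson--Weber constant. The computer-assisted bounds of Du place the symmetric value between $0.8115n$ and $0.8285n$ for large $n$, so on large complete graphs symmetry costs a factor of more than $1.62$.

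Much less is known about the astronaut problem, which appears in Alpern's list of open problems~\cite{Alpern13}. Let the planet have radius $1$, let the players have speed at most $1$, and let $r$ be the detection radius. In wait-for-mommy, the searcher covers the sphere by lanes at distance $2r$. This takes time about $2\pi/r$ and gives an expected waiting time of about $\pi/r$. When both players walk, their mean relative speed rises from $1$ to $4/\pi$, a fact familiar from Koopman's search theory~\cite{Koopman56}. However, the relative motion then depends on the unknown relation between their coordinates, and it is unclear how to make it a systematic search. We are not aware of an earlier strategy, symmetric or not, that improves on wait-for-mommy by a constant factor as $r\to0$.

\paragraph*{Our contribution.} We take up, for the sphere, the question of~\cite{BonamyPS20}: what does the symmetry requirement cost? The answer is quite unlike the one for the complete graph. We construct a \emph{symmetric} strategy with expected waiting time at most $(c+o(1))/r$, where $c=2.7816\ldots<\pi$. With probability $1-o(1)$ it succeeds within time $(2\pi+o(1))/r$, the duration of a single wait-for-mommy search. No pair of strategies achieves less than $(\pi^2/4-o(1))/r$ in expectation. Hence, for small $r$, our strategy is within $13\%$ of the optimum, even of the asymmetric one. All this holds in both natural versions of the game: the \emph{oriented} one, where the players agree on left and right, and the \emph{unoriented} one, where they do not. This is Theorem~\ref{thm:main}.

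We then turn to the time by which a meeting can be guaranteed, an objective studied on the line by Lim and Alpern~\cite{LimA96}. For the oriented game we show that the symmetric optimum is $(2\pi+o(1))/r$, and that for small $r$ the asymmetric optimum is smaller by a constant factor. This is Theorem~\ref{thm:guarantee}. We do not determine the optimal constant for the expected time, nor whether symmetry affects it.

The proofs rest on three ideas. First, in the oriented game the two coordinate systems differ by a rotation, and a rotation has an axis. Two players who follow the \emph{same} walk, each in her own coordinates, meet when the walk comes close to this axis. So they are searching for a stationary target, while both moving at full speed. (In the plane, rotated frames were used to reduce rendezvous to search by Czyzowicz, G\k{a}sieniec, Killick and Kranakis~\cite{CzyzowiczGKK19}.) The distance at which the axis is detected depends on the unknown angle of rotation. We therefore begin with widely spaced lanes and repeatedly halve the spacing, as in the van der Corput sequence.

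Second, in the unoriented game a common walk may fail forever, since the players may be antipodal at all times. Following the principle of the rendezvous codes of~\cite{DaniHMR16}, we build a large family of walks, any two of which work well together, and let each player pick one at random. All the walks run along meridians, with longitudes forming arithmetic progressions modulo a prime. Weil's bound on exponential sums lets us choose the progressions so that every pair of walks, for either relative orientation, produces evenly spaced lanes where the meeting is due.

Third, for the asymmetric guarantee, one player follows the image of the other's walk under a $1$-Lipschitz map of the sphere. This is suggested by the description of great circle fibrations of the $3$-sphere by contractions, due to Gluck and Warner~\cite{GluckW83}. Slowing the follower down by a factor $1-\eta$ in one zone saves time of order $\eta/r$. It leaves some rotations uncovered, but these lie near a single curve and can be handled in time $O(\eta^{3/2}/r)$.

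\section{The model and the problem}\label{sec:prelims}

We adapt the terminology of~\cite{BonamyPS20}. Let $\Sph$ be the unit sphere in $\R^3$, with geodesic distance $d$, and let $r\in(0,\pi/2)$ be known to both players, $A$ and $B$. A \emph{tactic} is a $1$-Lipschitz map $x\colon[0,\infty)\to\Sph$, which gives the position of a player in her private coordinates. With locally uniform convergence, the tactics form a compact metrisable space. A \emph{strategy} is a Borel probability distribution on this space. It is \emph{deterministic} if it is concentrated on one tactic. The players start simultaneously and observe nothing until they meet, so they gain nothing from choosing their moves adaptively.

Let $G=\SO$ in the \emph{oriented game} and $G=\Orth$ in the \emph{unoriented game}. Strategies $\sigma_A$ and $\sigma_B$ give rise to the following experiment.
\begin{itemize}
\item Tactics $x$ and $y$ are drawn independently from $\sigma_A$ and $\sigma_B$.
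\item The \emph{binding} $g$, which converts the coordinates of $B$ into those of $A$, is drawn independently from the Haar distribution on $G$. This models uniformly random landing points and headings.
\item The waiting time is $T\coloneqq\inf\{t\geq0\colon d(x(t),gy(t))\leq r\}$.
\end{itemize}
Let $R^{\mathrm a}(r)$ be the infimum of $\Exp T$ over all pairs of strategies. Let $M^{\mathrm a}(r)$ be the infimum of those $t$ for which some pair of strategies gives $T\leq t$ almost surely. The symmetric values $R^{\mathrm s}(r)$ and $M^{\mathrm s}(r)$ are defined likewise, under the constraint $\sigma_A=\sigma_B$. Throughout, $o(\cdot)$ refers to $r\to0$.

For $\tau\in[0,1]$, put
\[F(\tau)\coloneqq\frac2\pi\left(\arcsin\tau+\tau\sqrt{1-\tau^2}\right),\qquad\text{and let}\qquad c\coloneqq\frac{3\pi}{2}\Bigl(1-\sum_{\ell\geq1}2^{-\ell}F(2^{-\ell})\Bigr).\]
The series sums to $0.40970\ldots$, which gives $c=2.7816\ldots$ and $c/(\pi^2/4)<1.128$. Our results are the following.

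\begin{theorem}\label{thm:main}
In both the oriented and the unoriented game, we have
\[\frac{\pi^2/4-o(1)}{r}\leq R^{\mathrm a}(r)\leq R^{\mathrm s}(r)\leq\frac{c+o(1)}{r}.\]
The upper bound is achieved by a strategy that also gives $T\leq(2\pi+o(1))/r$ with probability $1-o(1)$. In the oriented game, this strategy can be chosen deterministic.
\end{theorem}

\begin{theorem}\label{thm:guarantee}
There exists $\eps>0$ such that in the oriented game, for all sufficiently small $r$,
\[M^{\mathrm s}(r)=\frac{2\pi+o(1)}{r}\qquad\text{and}\qquad M^{\mathrm a}(r)\leq\frac{2\pi-\eps}{r}.\]
In the unoriented game, $M^{\mathrm s}(r)=\infty$.
\end{theorem}

We write $\rho\coloneqq\sin(r/2)$, and
\[P(s,\lambda)\coloneqq(\sin s\cos\lambda,\ \sin s\sin\lambda,\ \cos s)\]
for the point with colatitude $s$ and longitude $\lambda$. A \emph{zone} is the set of points whose colatitude lies in a given closed interval. To \emph{sweep} a zone \emph{at spacing $\delta$} is to walk around its boundary circles and around equally spaced circles of latitude between them, at most $\delta$ apart, moving from one to the next along a meridian. This walk stays in the zone, passes within $\delta/2$ of each of its points, and takes time $\mathrm{area}/\delta+O(1)$. A cap with any centre can be swept in the same way.

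\section{Proof of Theorem~\ref{thm:main}}

\subsection{Bounded speed gives a lower bound}

We begin with the continuous counterpart of the union bound of Anderson and Weber. Its first part is a spherical form of Koopman's encounter rate~\cite{Koopman56}, and its second part is the classical bound on the area of a tube (see~\cite{Hotelling39}). We include a proof for completeness.

\begin{lemma}\label{lem:rate}
For all tactics $x,y$ and all $t\geq0$, in either game,
\[\Pb(T\leq t)\leq\sin^2\frac r2+\frac{2\sin r}{\pi^2}\,t.\]
If $y$ is constant, then the coefficient of $t$ can be replaced by $\frac{\sin r}{2\pi}$. In other words, the $r$-neighbourhood of a curve of length $t$ covers at most a fraction $\sin^2\frac r2+\frac{\sin r}{2\pi}t$ of the sphere.
\end{lemma}
\begin{proof}
Fix $r'\in(r,\pi/2)$ and a smooth non-decreasing function $\psi$ that equals $0$ below $\cos r'$ and $1$ above $\cos r$. Let $\phi(u)\coloneqq\langle x(u),gy(u)\rangle$. If $T\leq t$, then
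\begin{equation}\label{eq:crossing}
1\leq\psi(\phi(0))+\int_0^t\psi'(\phi(u))\,\phi'(u)^+\,du.
\end{equation}
Consider a time $u$ at which both tactics are differentiable, with speeds $v_A,v_B\leq1$. Let $D$ be the distance between the players. Then $\phi(u)=\cos D$ is uniform on $[-1,1]$, and
\[\phi'(u)=\sin D\cdot(v_A\cos\alpha+v_B\cos\beta),\]
where $\alpha$ and $\beta$ are the angles between each player's velocity and the direction towards the other player. The law of $g$ is invariant under rotations about $x(u)$ on the left and about $y(u)$ on the right. Hence, given $D$, the angles $\alpha$ and $\beta$ are independent and uniform.

The quantity $\Exp(v_A\cos\alpha+v_B\cos\beta)^+$ is convex and even in each of $v_A,v_B$, so it is at most
\[\Exp(\cos\alpha+\cos\beta)^+=\Exp\left|\cos\tfrac{\alpha+\beta}2\cos\tfrac{\alpha-\beta}2\right|=\frac4{\pi^2}.\]
If $v_B=0$, it is at most $1/\pi$. Moreover, $\Exp[\psi'(\cos D)\sin D]\leq\frac12\sin r'$ and $\Exp\psi(\phi(0))\leq\sin^2(r'/2)$. It remains to take expectations in~\eqref{eq:crossing} and let $r'$ tend to $r$.
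\end{proof}

Integrating the resulting bound on $\Pb(T>t)$ gives
\begin{equation}\label{eq:lower}
R^{\mathrm a}(r)\geq\frac{\pi^2\cos^4(r/2)}{4\sin r}=\frac{\pi^2/4-o(1)}{r}.
\end{equation}
In the same way, $\Exp T\geq(\pi-o(1))/r$ whenever one of the players stands still.

\subsection{Good schedules give low expected waiting time}

Our strategies consist of passes of increasing density. A \emph{pass} with $K$ \emph{labels} is a $K$-tuple of $1$-Lipschitz walks in $\Sph$, all of the same finite duration. A \emph{schedule} is a sequence of passes $\Pi_m,\Pi_{m-1},\ldots,\Pi_0$ with the same labels. To play it, each player independently draws a uniform label and follows the walks with this label, in the listed order. Every pass is followed by a pause of duration $\pi$, in which a player can reach any point of the sphere.

Let $t_\ell$ be the time at which the pause after $\Pi_\ell$ ends. Let $q_\ell$ be the probability that the players come within distance $r$ during at least one of $\Pi_m,\ldots,\Pi_\ell$.

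\begin{definition}
For $\gamma\in(0,1)$, put $L\coloneqq(1+\gamma)2\pi/r$. A schedule is \emph{$\gamma$-good} if $2^{-m}\leq\gamma$ and
\[t_\ell\leq2^{-\ell}L\qquad\text{and}\qquad q_\ell\geq F(2^{-\ell})-\gamma\qquad\text{for all }\ell\in\{0,\ldots,m\}.\]
\end{definition}

Most of our work goes into the following statement.

\begin{lemma}\label{lem:schedules}
For every $\gamma\in(0,1)$ and all sufficiently small $r$,
\begin{enumerate}
\item[(i)] the oriented game has a $\gamma$-good schedule with one label, in which the players meet during some pass for every binding;
\item[(ii)] the unoriented game has a $\gamma$-good schedule.
\end{enumerate}
\end{lemma}

We first deduce the theorem from it.

\begin{proof}[Proof of Theorem~\ref{thm:main} assuming Lemma~\ref{lem:schedules}]
The lower bound is~\eqref{eq:lower}. For the upper bound, take a $\gamma$-good schedule and set $t_{m+1}=q_{m+1}=0$. Let $T'$ be the first moment, pauses excluded, at which the players are within distance $r$, with $T'=\infty$ if there is none.

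The event that $T'$ falls in $\Pi_\ell$ has probability $q_\ell-q_{\ell+1}$. It does not change if we run any pass backwards, for all labels at once. On this event, the values of $T'$ for the two directions of $\Pi_\ell$ sum to at most $t_\ell+t_{\ell+1}$. Fixing for each pass the direction that is better on average, we get
\[\Exp\min(T',L)\leq\sum_{\ell=0}^m(q_\ell-q_{\ell+1})\frac{t_\ell+t_{\ell+1}}2+(1-q_0)L.\]
The right-hand side can only grow when $t_\ell$ is replaced by $2^{-\ell}L$ for all $\ell\leq m$. Summation by parts then yields
\begin{align*}
\frac{\Exp\min(T',L)}{L}&\leq2^{-m}+\sum_{\ell=0}^{m-1}2^{-\ell-1}\left(1-\frac{q_\ell+q_{\ell+1}}2\right)\\
&\leq2\gamma+\sum_{\ell\geq0}2^{-\ell-1}\left(1-\frac{F(2^{-\ell})+F(2^{-\ell-1})}2\right)=2\gamma+\frac c{2\pi},
\end{align*}
where we used $F(1)=1$.

In the oriented game we always have $T\leq T'\leq L$, so $\Exp T\leq(2\gamma+c/2\pi)L$, and the strategy is deterministic. In the unoriented game, the players restart the schedule every $L$ time units. Each time, each of them draws a fresh label and applies a fresh Haar-random element of $\Orth$ to her walks. The resulting bindings are independent and Haar-distributed, and each attempt fails with probability $1-q_0\leq\gamma$. Therefore
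\[\Pb(T>L)\leq\gamma\qquad\text{and}\qquad\Exp T\leq\frac{(2\gamma+c/2\pi)L}{1-\gamma}.\]
In both games, we conclude by letting $\gamma$ tend to $0$ slowly enough as $r\to0$.
\end{proof}

The function $F$ enters both parts of Lemma~\ref{lem:schedules} in the same way. Let $\varphi$ have density $\frac4\pi\sin^2\varphi$ on $[0,\pi/2]$, let $U=\sin\varphi$, and let $V$ be uniform on $[0,1]$ and independent of $U$. Then
\begin{equation}\label{eq:UV}
\Pb(UV\leq\tau)=\frac4\pi\int_0^{\pi/2}\min(\sin^2\varphi,\ \tau\sin\varphi)\,d\varphi=F(\tau)\qquad\text{for }\tau\in[0,1].
\end{equation}

\subsection{A common tactic finds the axis}

\begin{proof}[Proof of Lemma~\ref{lem:schedules}(i)]
A Haar-random $g\in\SO$ is a rotation about a uniformly random axis $\{a,-a\}$, by an independent angle $2\varphi$, where $\varphi$ has the density above. With $U=\sin\varphi$, comparing chord lengths gives
\begin{equation}\label{eq:axis}
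\sin\frac{d(x,gx)}2=U\sin d(x,a)\qquad\text{for every }x\in\Sph.
\end{equation}

Fix $m$ with $2^{-m}\leq\gamma$. Let $N$ be the least multiple of $2^m$ for which $\delta\coloneqq\pi/(2N)$ is at most $2\rho$. Thus $\delta=(1-o(1))r$. Consider the circles of colatitude $j\delta$, for $0\leq j\leq N$. The \emph{level} of the $j$th circle is the largest $\ell\leq m$ such that $2^\ell$ divides $j$. The pass $\Pi_\ell$ walks around the circles of level $\ell$, from north to south. The circles of level at least $\ell$ are spaced $2^\ell\delta$ apart in a hemisphere, so $t_\ell=(1+o(1))2^{-\ell}\cdot2\pi/r$, as required.

Choose $a$ in the northern hemisphere, and write its distance to the nearest circle of level at least $\ell$ as $2^{\ell-1}\delta V$. Then $V\in[0,1]$ is independent of $U$. Since the colatitude of $a$ has a density, $V$ converges in distribution to a uniform variable as $r\to0$. By~\eqref{eq:axis}, at the point $x$ of that circle closest to $a$ we have
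\[\sin\frac{d(x,gx)}2\leq2^\ell UV\rho.\]
So the players meet if $UV\leq2^{-\ell}$, and~\eqref{eq:UV} gives $q_\ell\geq F(2^{-\ell})-o(1)$. For $\ell=0$, the condition $UV\leq1$ holds for every binding.
\end{proof}

\subsection{Walking along meridians}

We now turn to the unoriented game, where the players will walk along meridians while keeping equal colatitudes. The next lemma shows that whether they meet is governed by the sum of their longitudes. The individual longitudes decide only where along the meridians this happens.

Let $Z_\alpha$ be the rotation that increases longitudes by $\alpha$. Let $Y_D$ be the rotation about the second coordinate axis that maps the north pole to $P(D,0)$.

\begin{lemma}\label{lem:meridians}
Let $g=Z_\alpha Y_DZ_{-\beta}$, and write $S\coloneqq\sin(D/2)$ and $C\coloneqq\cos(D/2)$. Suppose that $a\coloneqq\lambda-\alpha$ and $b\coloneqq\lambda'-\beta$ satisfy $a+b\equiv\pi+2\omega\pmod{2\pi}$. Then for every $s$, the distance $\Delta$ between $P(s,\lambda)$ and $gP(s,\lambda')$ satisfies
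\begin{equation}\label{eq:meridians}
\sin^2\frac\Delta2=S^2\sin^2\omega+\bigl(S\cos\omega\cos s-C\cos(a-\omega)\sin s\bigr)^2.
\end{equation}
\end{lemma}
\begin{proof}
Expanding $\cos\Delta=\langle P(s,a),Y_DP(s,b)\rangle$, we obtain
\[\cos\Delta=\bigl(C^2\cos(a-b)-S^2\cos(a+b)\bigr)\sin^2s+2SC(\cos a-\cos b)\sin s\cos s+(C^2-S^2)\cos^2s.\]
By assumption, $\cos(a+b)=-\cos2\omega$, $\cos(a-b)=-\cos(2a-2\omega)$ and $\cos a-\cos b=2\cos\omega\cos(a-\omega)$. Hence
\[\frac{1-\cos\Delta}2=\bigl(C^2\cos^2(a-\omega)+S^2\sin^2\omega\bigr)\sin^2s-2SC\cos\omega\cos(a-\omega)\sin s\cos s+S^2\cos^2s,\]
and completing the square gives~\eqref{eq:meridians}.
\end{proof}

\subsection{Finding the multipliers}

A player with label $i$ will use the longitudes $2\pi\mu_ik/p$, where $p$ is a prime and $k$ ranges over $\Fp$. Against label $j$, the relevant sum of longitudes is $2\pi(\mu_i\pm\mu_j)k/p$, with the sign given by the relative orientation. Consecutive values of this sum thus come from indices that differ by $(\mu_i\pm\mu_j)^{-1}$. We need to control this step for all pairs of labels and both signs at once. For this we use the following form of Weil's bound.

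\begin{theorem}[Weil~\cite{Weil48}; see Moreno and Moreno~\cite{MorenoM91}]\label{thm:weil}
For every $n$ there is a constant $C_n$ with the following property. Let $p>n$ be a prime and let $\Phi$ be a non-constant rational function over $\Fp$ whose numerator and denominator have degree at most $n$. Then $\bigl|\sum_ze^{2\pi\iu\Phi(z)/p}\bigr|\leq C_n\sqrt p$, where $z$ ranges over the elements of $\Fp$ that are not poles of $\Phi$.
\end{theorem}

For $k\in\Fp$ we regard $k/p$ as an element of $\R/\Z$, and $\|\cdot\|_{\R/\Z}$ denotes the distance to $0$.

\begin{lemma}\label{lem:multipliers}
Fix integers $K,Q\geq2$ and a real $\delta>0$. For every sufficiently large prime $p$, there are $\mu_1,\ldots,\mu_K\in\Fp$ such that for all $i<j$ and $\chi\in\{-1,1\}$, the element $\mu_i+\chi\mu_j$ has an inverse $\kappa=\kappa_{ij\chi}$, and
\[\left\|\frac\kappa p-\frac1Q\right\|_{\R/\Z}<\delta\qquad\text{and}\qquad\left\|\frac{\mu_i\kappa}p\right\|_{\R/\Z}<\delta.\]
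\end{lemma}
\begin{proof}
Choose $\mu$ uniformly among the vectors in $\Fp^K$ for which all the inverses exist. These form a fraction $1-O_K(1/p)$ of all vectors. It suffices to show that the vector formed by all the numbers $\kappa_{ij\chi}/p$ and $\mu_i\kappa_{ij\chi}/p$ becomes equidistributed in the torus as $p\to\infty$. By Weyl's criterion, we have to show that $\Exp e^{2\pi\iu\Phi(\mu)/p}\to0$ for
\[\Phi(\mu)\coloneqq\sum_{i<j}\ \sum_{\chi=\pm1}\frac{a_{ij\chi}+b_{ij\chi}\mu_i}{\mu_i+\chi\mu_j},\]
whenever the $a_{ij\chi}$ and $b_{ij\chi}$ are fixed integers, not all zero.

Pick $(i,j,\chi)$ with $(a_{ij\chi},b_{ij\chi})\neq(0,0)$. Fix all coordinates except $\mu_i$, and view $\Phi$ as a rational function of $\mu_i$. For large $p$ and all but a fraction $O_K(1/p)$ of the choices of the other coordinates, the $2(K-1)$ elements $\pm\mu_l$ with $l\neq i$ are distinct, and $a_{ij\chi}-b_{ij\chi}\chi\mu_j\neq0$. In that case exactly one term of $\Phi$ has a pole at $-\chi\mu_j$, so $\Phi$ is not constant. Its numerator and denominator have degree at most $2K$. Theorem~\ref{thm:weil} now shows that $|\Exp e^{2\pi\iu\Phi(\mu)/p}|=O_K(p^{-1/2})$.
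\end{proof}

\subsection{Wrapping up the proof}

This section is devoted to the proof of Lemma~\ref{lem:schedules}(ii). For an integer $K$, cut $[0,\pi]$ into $K$ intervals of length $\pi/K$, called \emph{bands}. For a band $I$, let
\[n_I\coloneqq\left\lfloor\frac{K}{\max_{s\in I}\sin s}\right\rfloor.\]
As $K\to\infty$, the sum $\sum_I\pi/n_I$ tends to $\int_0^\pi\sin s\,ds=2$. We fix $K\geq2/\gamma$ so large that this sum is at most $2+\gamma$, and put $Q\coloneqq2^K\prod_In_I$. None of these numbers depends on $r$.

Let $p$ be the least prime with $p\geq\pi K/(2\rho)$. By the prime number theorem, $p=(1+o(1))\pi K/r$. Take $\mu_1,\ldots,\mu_K$ from Lemma~\ref{lem:multipliers}, with $\delta=o(1)$. Identify $\Fp$ with $\{0,\ldots,p-1\}$, and give $k\in\Fp$ the \emph{colour} $\col(k)\coloneqq\lfloor Qk/p\rfloor$. Each of the $Q$ colours is used $p/Q+O(1)$ times.

A \emph{lane} is a pair $(k,I)$ such that $n_I$ divides $\col(k)$. Its \emph{level} is the largest $\ell\leq K$ such that $2^\ell n_I$ divides $\col(k)$. On this lane, label $i$ walks at unit speed along the arc
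\[\{P(s,2\pi\mu_ik/p)\colon s\in I\},\]
and all labels have the same colatitude at every moment. Our schedule has $K$ labels and $m=K$, so $2^{-m}\leq\gamma$. The pass $\Pi_\ell$ runs through all lanes of level $\ell$. The two assertions below show that the schedule is $\gamma$-good for small $r$.

\begin{assertion}
The lanes can be ordered so that $t_\ell\leq2^{-\ell}(1+\gamma/2+o(1))\cdot2\pi/r$ for every $\ell$.
\end{assertion}
\begin{proof}
The lanes of level at least $\ell$ have total duration
\[(1+o(1))\sum_I\frac{p}{2^\ell n_I}\cdot\frac\pi K=(1+o(1))\,2^{-\ell}\,\frac\pi r\sum_I\frac\pi{n_I}.\]
So it suffices to move between lanes in total time $o(p)$. Cut $[0,1)^K$ into $N^K$ equal cubes, where $N\coloneqq\lfloor p^{1/(K+1)}\rfloor$. Within a pass, group the lanes $(k,I)$ by their band and by the cube that contains $(\mu_1k/p,\ldots,\mu_Kk/p)$ modulo $1$. Traverse the lanes of a group consecutively, alternately southwards and northwards. Inside a group, time $2\pi/N$ is enough for every label to reach the next lane, and between groups time $\pi$ is enough. Allotting these amounts to all labels keeps them synchronised, and costs $O_K(p/N+N^K)=o(p)$.
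\end{proof}

\begin{assertion}
For every $\ell\leq K$, we have $q_\ell\geq F(2^{-\ell})-1/K-o(1)$.
\end{assertion}
\begin{proof}
The labels $i$ of $A$ and $j$ of $B$ are equal with probability $1/K$. So we fix $i\neq j$ and prove the bound $F(2^{-\ell})-o(1)$. Since $g^{-1}$ has the same law as $g$, we may assume that $i<j$. We also condition on $\chi\coloneqq\det g$. In Euler angles, the binding then acts by
\[gP(s,\lambda)=Z_\alpha Y_DZ_{-\beta}P(s,\chi\lambda),\]
where $\alpha,\beta,D$ are independent, $\alpha$ and $\beta$ are uniform modulo $2\pi$, and $D\in[0,\pi]$ has $\cos D$ uniform on $[-1,1]$. Let $S,C$ be as in Lemma~\ref{lem:meridians}, and let $\kappa\coloneqq(\mu_i+\chi\mu_j)^{-1}$. Write
\[\alpha+\beta+\pi\equiv\frac{2\pi(z+\xi)}p\pmod{2\pi},\qquad\text{with }z\in\Fp\text{ and }\xi\in[0,1).\]
For integers $n$ with $|n|\leq Q$, put $k_n\coloneqq(z+n)\kappa$. Then $(\mu_i+\chi\mu_j)k_n=z+n$. Hence Lemma~\ref{lem:meridians} applies to the meridians with index $k_n$, with
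\[\omega_n=\frac{\pi(n-\xi)}p\qquad\text{and}\qquad a_n=\frac{2\pi\mu_ik_n}p-\alpha.\]
As $\alpha$ and $\alpha+\beta$ are independent and uniform modulo $2\pi$, the variables $k_0,\xi,a_0,D$ are independent, and the first three are uniform.

Define $s_*\in(0,\pi)$ by $\cot s_*=(C/S)\cos a_0$, and let $I$ be the band containing $s_*$. We claim that with probability $1-o(1)$, the following hold for all $|n|\leq Q$:
\begin{enumerate}
\item[(a)] $\col(k_n)\equiv\col(k_0)+n\pmod Q$;
\item[(b)] for the index $k_n$, the second square in~\eqref{eq:meridians} vanishes at some $s_n\in I$.
\end{enumerate}
By the first inequality of Lemma~\ref{lem:multipliers}, we have $k_n/p=k_0/p+n/Q+o(1)$ modulo $1$. So (a) holds unless $k_0/p$ is within $o(1)$ of a multiple of $1/Q$. By the second inequality, $a_n=a_0+o(1)$ modulo $2\pi$. Since also $\omega_n=o(1)$, the square in question vanishes at the point $s_n\in(0,\pi)$ with
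\[\cot s_n=\frac CS\cdot\frac{\cos(a_n-\omega_n)}{\cos\omega_n}=\cot s_*+o(1)\cdot\frac CS.\]
The law of $(a_0,D)$ does not depend on $r$, and $s_*$ is almost surely not an endpoint of a band. This gives (b).

Now let $n$ be the integer closest to $\xi$ for which $2^\ell n_I$ divides $\col(k_0)+n$. Write $|n-\xi|=2^{\ell-1}n_IV$, so that $V\in[0,1]$ and $|n|\leq Q$. The variable $\col(k_0)+\xi$ is independent of $(a_0,D)$, and is within $o(1)$ of the uniform distribution on $[0,Q)$ in total variation. As $2^\ell n_I$ divides $Q$, the law of $V$ given $(a_0,D)$ is within $o(1)$ of the uniform one.

Suppose that (a) and (b) hold. By (a), the pair $(k_n,I)$ is a lane of level at least $\ell$. By (b), at some moment on this lane the distance $\Delta$ between the players satisfies
\[\sin\frac\Delta2=S|\sin\omega_n|\leq S\cdot\frac\pi p\cdot2^{\ell-1}n_IV\leq2^\ell UV\rho,\qquad\text{where }U\coloneqq\frac S{\sin s_*}.\]
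Here we used $\pi/p\leq2\rho/K$ and $n_I\leq K/\sin s_*$. So the players meet if $UV\leq2^{-\ell}$.

It remains to find the law of $U$, which is a function of $(a_0,D)$. We have
\[U^2=S^2(1+\cot^2s_*)=1-C^2\sin^2a_0.\]
Since $C^2$ is uniform on $[0,1]$, the point $(C\cos a_0,C\sin a_0)$ is uniform in the unit disc. Hence $|C\sin a_0|$ has density $\frac4\pi\sqrt{1-u^2}$ on $[0,1]$. Writing it as $\cos\varphi$, we see that $U=\sin\varphi$, where $\varphi$ has density $\frac4\pi\sin^2\varphi$. The assertion now follows from~\eqref{eq:UV}.
\end{proof}

This proves Lemma~\ref{lem:schedules}(ii), and with it Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:guarantee}}

\subsection{A symmetric guarantee forces a tactic to meet itself}

Lemma~\ref{lem:schedules}(i) gives $M^{\mathrm s}(r)\leq(2\pi+o(1))/r$ in the oriented game. The other statements about $M^{\mathrm s}$ follow from the next lemma.

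\begin{lemma}
We have $M^{\mathrm s}(r)\geq\pi\cot(r/2)$ in the oriented game, and $M^{\mathrm s}(r)=\infty$ in the unoriented game.
\end{lemma}
\begin{proof}
Suppose that $T\leq t<\infty$ almost surely when both players use $\sigma$. The set of triples $(x,y,g)$ with $T\leq t$ is closed and has full measure, so it contains the support of the product measure. Fix a tactic $x$ in the support of $\sigma$. Then the triple $(x,x,g)$ has $T\leq t$ for \emph{every} $g\in G$.

In the unoriented game this fails when $g$ is the antipodal map. In the oriented game, let $g$ be the half-turn about an arbitrary point $a\in\Sph$. By~\eqref{eq:axis} with $U=1$, the curve $x([0,t])$ comes within $r/2$ of $a$ or of $-a$. Its $(r/2)$-neighbourhood therefore covers at least half of the sphere. By Lemma~\ref{lem:rate},
\[\frac12\leq\sin^2\frac r4+\frac{\sin(r/2)}{2\pi}\,t,\]
which rearranges to $t\geq\pi\cot(r/2)$.
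\end{proof}

\subsection{Following a Lipschitz map covers most bindings}

We now construct the asymmetric pair of tactics for the oriented game. It has two stages. Fix $\eta\in(0,1/10]$, to be chosen later independently of $r$. Constants in $O(\cdot)$ are absolute unless they carry a subscript, while terms $o(\cdot)$ may depend on $\eta$. Put $s_1\coloneqq\frac\pi3+\frac{\pi}{6(1-\eta)}$, so that $s_1<2\pi/3$, and let
\[f(P(s,\lambda))\coloneqq P(h(s),\lambda),\qquad\text{where}\qquad
h(s)\coloneqq\begin{cases}
s&\text{if }0\leq s\leq\pi/4,\\
\pi/2-s&\text{if }\pi/4\leq s\leq\pi/3,\\
\pi/6-(1-\eta)(s-\pi/3)&\text{if }\pi/3\leq s\leq s_1,\\
0&\text{if }s_1\leq s\leq\pi.
\end{cases}\]
The map $f$ is $1$-Lipschitz, because $|h'|\leq1$ and $\sin h(s)\leq\sin s$. During the first stage, whenever $A$ is at $x$, player $B$ is at $f(x)$ in her own coordinates. Player $A$ performs the following walks.
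\begin{enumerate}
\item[(W1)] She sweeps at spacing $r$ the zone $s\leq\pi/4$, and the three zones $|s-s'|\leq\eta^2$ for $s'\in\{\pi/4,\pi/3,s_1\}$.
\item[(W2)] She sweeps at spacing $2r$ the zone $s\geq s_1$.
\item[(W3)] She cuts the remaining colatitudes into intervals $J$ of length between $\sqrt r$ and $2\sqrt r$. For each $J$, with midpoint $s_J$, she takes
\[N_J\coloneqq\left\lceil(1+\eta^2)\,\frac\pi r\,\bigl(\sin s_J-\sin h(s_J)\bigr)\right\rceil\]
equally spaced meridians. On each of them she walks along the arc with colatitudes in $J$, extended by $r^{3/4}$ at both ends.
\end{enumerate}
In (W3) she alternates directions, so moving between arcs takes time $O(1)$ per interval, and $O(r^{-1/2})$ in total. The duration of the first stage is therefore
\[\frac\pi r\left(2\int_0^{\pi/4}\sin s\,ds+\int_{\pi/4}^{s_1}\bigl(\sin s-\sin h(s)\bigr)ds+\int_{s_1}^\pi\sin s\,ds+O(\eta^2)+o(1)\right).\]
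Since $\int_{\pi/4}^{s_1}\sin h(s)\,ds=\cos\frac\pi6-\cos\frac\pi4+(1-\cos\frac\pi6)/(1-\eta)$, this equals
\begin{equation}\label{eq:stage-one}
\frac\pi r\left(2-\Bigl(1-\cos\frac\pi6\Bigr)\frac\eta{1-\eta}+O(\eta^2)+o(1)\right).
\end{equation}

Let $H_\lambda$ be the half-turn about $P(\pi/4,\lambda)$, and let $\|\cdot\|$ denote the operator norm.

\begin{lemma}\label{lem:exceptional}
Let $r$ be sufficiently small in terms of $\eta$. If the players do not meet during the first stage under a binding $g\in\SO$, then $\|g-H_\lambda\|\leq7\eta$ for some $\lambda$.
\end{lemma}
\begin{proof}
The map $g\circ f$ sends the whole sphere into a closed cap of radius $\pi/4$. By Brouwer's theorem, it has a fixed point $z=P(s,\lambda)$. For every $x$ we have $d(x,gf(x))\leq2d(x,z)$, so the players meet if $z$ lies in a zone swept in (W1). They also meet if $z$ lies in the zone swept in (W2), since then $gf(x)=z$ throughout that zone. Hence $s$ belongs to one of the intervals $J$ from (W3). Put
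\[v\coloneqq-h'(s)\in\{1,1-\eta\}\qquad\text{and}\qquad w\coloneqq\frac{\sin h(s)}{\sin s}.\]
Then $1-w$ is bounded below by a positive constant depending only on $\eta$. Moreover, if $v=1-\eta$, then $w\leq1/\sqrt3<3/5$.

For real $u$, let $E(u)\in\SO$ be the matrix with columns $\partial_uP(u,\lambda)$, $(-\sin\lambda,\cos\lambda,0)$ and $P(u,\lambda)$. Its first two columns form a tangent frame, and in these frames the differential of $f$ at $z$ is $\diag(-v,w)$. As $g$ is a rotation that maps $f(z)$ to $z$, there is a planar rotation $\Theta$, by some angle $\theta$, such that
\begin{equation}\label{eq:frames}
gE(h(s))=E(s)\diag(-\Theta,1).
\end{equation}
So the differential of $g\circ f$ at $z$ is $\Theta\diag(v,-w)$. Let $\zeta\coloneqq|1-ve^{\iu\theta}|$. We claim that $\zeta<5\eta$.

Suppose that $\zeta\geq5\eta$. Among the meridians chosen for $J$, the one closest to $z$ has longitude $\lambda+\nu/\sin s$, where
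\begin{equation}\label{eq:offset}
|\nu|\leq\frac{\pi\sin s}{N_J}\leq\frac{(1+o(1))\,r}{(1+\eta^2)(1-w)}.
\end{equation}
Identify the tangent plane at $z$ with $\mathbb C$. For $x=P(s+\xi,\lambda+\nu/\sin s)$ with $\xi=O_\eta(r)$, Taylor's formula gives
\[d(x,gf(x))=\bigl|\xi(1-ve^{\iu\theta})+\iu\nu(1+we^{\iu\theta})\bigr|+O_\eta(r^2).\]
The first term is minimised at some real $\xi$ with $|\xi|\leq2|\nu|/\zeta=O_\eta(r)$. Thanks to the extension by $r^{3/4}$, player $A$ visits the corresponding point. The minimum equals $|\nu|\,|W|/\zeta$, where
\[W\coloneqq\operatorname{Re}\bigl((1+we^{\iu\theta})(1-ve^{-\iu\theta})\bigr)=1-vw-(v-w)\cos\theta=\frac{(v+w)(1-v^2)+(v-w)\zeta^2}{2v}.\]
The last expression shows that $W\geq0$, and that
\[2v\bigl((1-w)\zeta-W\bigr)=(1+v-\zeta)\bigl((v-w)\zeta-(1-v)(v+w)\bigr).\]
The first factor on the right is non-negative. So is the second: this is clear if $v=1$, and otherwise $v\geq9/10$ and $w<3/5$, whence $(1-v)(v+w)\leq5\eta(v-w)$. Thus $W/\zeta\leq1-w$. By~\eqref{eq:offset}, the players come within distance $(1+o(1))r/(1+\eta^2)$ of each other. All error terms are uniform in $g$, so for small $r$ they meet, a contradiction.

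Hence $\zeta<5\eta$, and so $|1-e^{\iu\theta}|\leq6\eta$. The half-turn $H_\lambda$ satisfies
\[H_\lambda E(\pi/2-s)=E(s)\diag(-1,-1,1).\]
Also, $\|E(h(s))-E(\pi/2-s)\|\leq|h(s)-(\pi/2-s)|\leq\eta$. Comparing with~\eqref{eq:frames}, we obtain $\|g-H_\lambda\|\leq6\eta+\eta$.
\end{proof}

\subsection{Wrapping up the proof}

The second stage deals with the bindings left over by Lemma~\ref{lem:exceptional}. Take $\lceil\pi/\sqrt\eta\,\rceil$ equally spaced longitudes $\lambda_k$, and let $y_k\coloneqq P(\pi/4,\lambda_k+\pi)$. For each $k$ in turn, $B$ waits at $y_k$ while $A$ sweeps, at spacing $2r$, the cap of points within Euclidean distance $8\eta$ of $-y_k$. Each cap has area $O(\eta^2)$, so the second stage takes time $O(\eta^{3/2}/r)+O_\eta(1)$.

Suppose that $\|g-H_\lambda\|\leq7\eta$, and choose $k$ with $|\lambda-\lambda_k|\leq\sqrt\eta$ modulo $2\pi$. With $a\coloneqq P(\pi/4,\lambda)$, we have $H_\lambda y_k+y_k=2\langle a,y_k\rangle a$ and $\langle a,y_k\rangle=\sin^2\frac{\lambda-\lambda_k}2\leq\eta/4$. Therefore $|gy_k+y_k|\leq8\eta$, and the players meet during the $k$th sweep.

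The two stages together thus guarantee a meeting for every binding. By~\eqref{eq:stage-one},
\[M^{\mathrm a}(r)\leq\frac\pi r\left(2-\Bigl(1-\frac{\sqrt3}2\Bigr)\eta+O(\eta^{3/2})+o(1)\right).\]
The constant in $O(\eta^{3/2})$ is absolute. Fixing $\eta$ small enough, we obtain $\eps>0$ such that $M^{\mathrm a}(r)\leq(2\pi-\eps)/r$ for all sufficiently small $r$. This completes the proof of Theorem~\ref{thm:guarantee}.

\end{document}
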